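# The Energy Cost of Error Covariances in Distributed Estimation from Relative Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that estimate their positions or clock offsets from noisy relative measurements also need the covariances of their estimation errors. We study how much communication this takes in a network with $n$ nodes and $m$ links. Energy is the expected number of bits sent, averaged over the links. Local computation is free, inputs have $O(\log n)$ bits, and the number of rounds is polynomial.

For scalar measurements, and for vector measurements whose covariances are all diagonal or all equal, we give a randomized distributed algorithm by which the nodes of any connected network obtain their error covariances to relative error $\varepsilon\ge n^{-O(1)}$ with energy $\tilde O(\min\{\varepsilon^{-2/3},\sqrt m\})$. The covariances of the differences between neighbors cost $\tilde O(\min\{\varepsilon^{-1},\sqrt m\})$. For $\varepsilon\le(\log n)^{-6}$ we prove that, in the worst case, no algorithm improves either bound by more than logarithmic factors, even on a two-layer grid. For general $2\times2$ covariances the first task is harder and requires $\tilde\Omega(\min\{\varepsilon^{-2},\sqrt m\})$. The lower bounds use covariances whose eigenvalues span a polynomial range.

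## 1 Introduction

Let $\mathbf G=(\mathbf V,\mathbf E)$ be a connected graph with $n$ nodes and $m$ edges. Node $u$ carries a variable $x_u\in\mathbb R^k$, which is known only if $u$ is a *reference node*. There is at least one reference. Each edge $e=(u,v)$ supplies a measurement

$$\zeta_e=x_u-x_v+\epsilon_e, \tag{1}$$

whose noise has mean zero and known covariance $P_e$, and is uncorrelated with the noise on other edges. The edges also serve as two-way communication links.

Barooah, da Silva and Hespanha [1] showed how the nodes can compute the best linear unbiased estimate of their variables with little communication. They proved convergence when the $P_e$ are all diagonal or all equal. They left open the distributed computation of the *covariance* of this estimate, without which a node cannot tell how far to trust it.

Under their hypothesis we solve this problem with an algorithm whose worst-case energy is optimal up to logarithmic factors. The table gives the worst-case average number of bits per link needed for relative error $\varepsilon$, in the model of section 2 and for $n^{-O(1)}\le\varepsilon\le(\log n)^{-6}$.

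| Error covariance of | Measurement covariances | Energy |
|---|---|---|
| every node estimate | scalar or diagonal | $\tilde\Theta(\min\{\varepsilon^{-2/3},\sqrt m\})$ |
| every difference between neighbors | scalar or diagonal | $\tilde\Theta(\min\{\varepsilon^{-1},\sqrt m\})$ |
| every node estimate | general, $k=2$ | $\tilde\Omega(\min\{\varepsilon^{-2},\sqrt m\})$ and $\tilde O(\sqrt m)$ |

The upper bounds hold on every connected graph and need no prior knowledge of its topology. The lower bounds are unconditional and apply to arbitrary randomized, interactive algorithms.

### 1.1 Motivation and Related Work

**Distributed Computation.** The error covariance is a matrix-valued effective resistance [2]. Gaussian belief propagation finds it on trees, but generally not on graphs with cycles [3]. The standard general method is to solve $\tilde O(\varepsilon^{-2})$ linear systems with random right-hand sides, as Spielman and Srivastava [4] do. It can be run with the distributed Laplacian solvers of [5, 6]. We know of no earlier tight bound on the communication needed for covariances.

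**Effective Resistances.** Sparsified Schur complements are used to compute resistances in [7], and to save communication in estimation in [8]. A network on $b$ vertices has a sketch of size $\tilde O(b/\varepsilon)$ that approximates its resistances [9, 10, 11]. Centralized algorithms find all edge resistances in time $m^{1+o(1)}\varepsilon^{-3/2}$ [11], or $\tilde O(m/\varepsilon)$ on expanders [12]. The exponent $2/3$ has appeared in the query complexity of a single resistance, with additive error and a dependence on the spectral gap; see [13] and its references. These time and query bounds do not charge for moving data through the network.

**Our Approach.** A sparsifier with $\tilde O(b/\eta^2)$ edges has error $\eta$, and a sketch of that size has error $\eta^2$. We obtain error $\eta^3$ from messages of the same size. A preliminary exchange tells each cluster of nodes, approximately, which potentials the rest of the network can induce on its boundary. The cluster then sends a sparsifier that is exact on these *landmarks*. This reduces the first-order error to about $\eta^3$. The second-order error is measured by simulation and subtracted.

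Several tools are borrowed. The cluster tree follows [14, 15, 16]. Lemma 2 uses the deletion and contraction process of Li and Schild [17], to which we add control of the harmonic measure of each vertex. Lemma 3 combines Rothvoss's Gaussian projection [18] with the discrepancy approach to sparsification [19], which Lau, Wang and Zhou [20] developed for linear constraints and sketches. In the lower bounds, the use of Hamming distances follows [9], the expansion of an inverse in a power series follows [12], and the encoding of general matrices by two-dimensional weights follows an idea of Kyng and Zhang [21].

### 1.2 Organization

Section 2 defines the problem and states the theorems. Section 3 describes the algorithms and establishes their correctness and performance. Section 4 proves the lower bounds, and section 5 lists what remains open.

## 2 The Error Covariance

Merge the references into one vertex $o$. Let $1_u$ be the coordinate vector of a non-reference node, put $1_o=0$, and let $a_e=1_u-1_v$ for $e=(u,v)$. The error covariance of the optimal estimate is $\mathcal L^{-1}$, where $\mathcal L=\sum_e a_ea_e^T\otimes P_e^{-1}$ [1].

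In the *node task*, each non-reference node $u$ must output a matrix $\hat\Sigma_u$ with

$$(1-\varepsilon)\Sigma_u\preceq\hat\Sigma_u\preceq(1+\varepsilon)\Sigma_u,$$

where $\Sigma_u$ is its diagonal block of $\mathcal L^{-1}$. In the *edge task*, the tail of each edge $(u,v)$ must do the same for the error covariance of the estimate of $x_u-x_v$. Each output must be correct with probability at least $2/3$.

The dimension $k$ and a constant $c_0$ are fixed. Each $P_e$ is positive definite, and its entries are ratios of integers of magnitude at most $n^{c_0}$. We take $n^{-c_0}\le\varepsilon\le1/2$. A node has an $O(\log n)$-bit identifier and knows $n$, $\varepsilon$, whether it is a reference, and the covariances on its own edges.

Algorithms may be randomized, run for polynomially many synchronous rounds, and compute locally for free. Their *energy* is the expected total number of bits sent over links, divided by $m$. For bounded degree and packet size, this agrees up to logarithmic factors with the average packet count of [1]. A tilde hides powers of $\log n$, and $c,C$ denote positive constants that may change from line to line.

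**Assumption 1.** *The nodes know an invertible matrix $\Phi$ such that $\Phi P_e\Phi^T$ is diagonal for every $e$.*

This holds for $k=1$ and in both cases considered in [1].

**Theorem 1 (Upper bounds).** *Under Assumption 1, on every connected graph, the node task can be solved with energy $\tilde O(\varepsilon^{-2/3})$ and the edge task with energy $\tilde O(\varepsilon^{-1})$. With or without the assumption, both tasks can be solved with energy $\tilde O(\sqrt m)$.*

**Theorem 2 (Lower bounds).** *Let $c_0$ and $p$ be sufficiently large. Let $\mathbf G$ be the $3p\times3p\times2$ grid with one reference at a corner, and let $\varepsilon\le(\log n)^{-6}$. Even if the nodes know $\mathbf G$ and share random bits, every algorithm uses, for some covariances, energy*

*(a) $\tilde\Omega(\min\{\varepsilon^{-2/3},\sqrt m\})$ for the node task with $k=1$;*

*(b) $\tilde\Omega(\min\{\varepsilon^{-1},\sqrt m\})$ for the edge task with $k=1$;*

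*(c) $\tilde\Omega(\min\{\varepsilon^{-2},\sqrt m\})$ for the node task with $k=2$ and general covariances.*

Under Assumption 1, the coordinates of $\Phi x_u$ form $k$ uncorrelated scalar problems. Scale the rows of $\Phi$ to unit length. The scalar variances then lie between $n^{-C}$ and $n^C$, and can be rounded to $O(\log n)$ bits with negligible relative error. Medians of repeated runs amplify the success probability. For the first two bounds of Theorem 1 it therefore suffices to treat $k=1$. We then write $L=\sum_e w_ea_ea_e^T$, where $w_e=1/P_e$.

A *network* is a weighted multigraph containing $o$. We identify it with its matrix $N=\sum_e w_ea_ea_e^T$. Let $B$ be a set of *terminals*. Suppose every *interior* vertex, meaning one outside $B\cup\{o\}$, is connected to $B\cup\{o\}$. We use four associated objects:

- $\Gamma$, the inverse of the interior block of $N$, padded with zeros;
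- $H$, which maps values on $B$ to the extension $x$ that minimizes $x^TNx$;
- $\omega_u=H^T1_u$, the harmonic measure of $u$;
- $S=\mathrm{Sc}(N,B)=H^TNH$, the Schur complement, which is again a network.

They satisfy the standard identities

$$y^TSy=\min_{x|_B=y}x^TNx,\qquad N^{-1}=\Gamma+HS^{-1}H^T, \tag{2}$$

the second when $N$ is invertible. The first defines $\mathrm{Sc}$ for any positive semidefinite $N$. It shows that $\mathrm{Sc}$ is monotone and that $S\preceq N$. We write $\|y\|_S^2=y^TSy$, denote the pseudoinverse by $S^+$, and restrict vectors or pad matrices with zeros as needed.

## 3 Distributed Computation of the Error Covariance

### 3.1 The Cluster Tree

The algorithms run on a virtual tree $\mathcal T$ whose leaves are the nodes of $\mathbf G$. Each tree node is hosted by a sensor, and each tree edge $\alpha$ is realized by a route of $\mathrm{len}_\alpha$ links. Removing $\alpha$ splits the leaves into two sets. Let $\kappa_\alpha$ be the number of edges of $\mathbf G$ between them.

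**Lemma 1.** *With energy $\tilde O(1)$, the nodes can construct such a tree with diameter at most $h=O(\log n)$ and $\mathbb E\sum_\alpha\kappa_\alpha\mathrm{len}_\alpha=O(m\log n)$.*

*Proof.* Each node draws a random rank of $C\log n$ bits. Ties have negligible probability and are broken by identifiers. Let $\mathrm{cen}_t(u)$ be the node of least rank within $t$ hops of $u$. The nodes compute it for $t=1,\dots,n$, announcing only changes and remembering which neighbor supplied each new value. These pointers give shortest routes to the centers. The changes at $u$ are among the records of a random permutation, so their expected number is $O(\log n)$.

If $u,v$ are neighbors and $\mathrm{cen}_t(u)\ne\mathrm{cen}_t(v)$, one of the two values changes at time $t+1$. Thus the expected number of such $t$ is also $O(\log n)$.

The node of least rank draws an integer $t_j$ uniformly from $[2^j,2^{j+1})$ for each $0\le j\le J=\lceil\log_2n\rceil$, and floods these values. A level-$j$ cluster consists of the nodes that share the list $(\mathrm{cen}_{t_j},\dots,\mathrm{cen}_{t_J})$. The first entry is its host. The clusters and the individual nodes, ordered by inclusion, form $\mathcal T$. Its root is the lowest cluster equal to $\mathbf V$. A level-$j$ host reaches its parent's host, through any member of its cluster, in at most $6\cdot2^j$ hops.

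An edge $(u,v)$ leaves a level-$j$ cluster only if $\mathrm{cen}_{t_i}(u)\ne\mathrm{cen}_{t_i}(v)$ for some $i\ge j$. Its contribution to $\sum_\alpha\kappa_\alpha\mathrm{len}_\alpha$ is therefore at most

$$C+C\sum_i2^i\,\mathbf 1[\mathrm{cen}_{t_i}(u)\ne\mathrm{cen}_{t_i}(v)],$$

which has expectation $O(\log n)$.

To set up the routes, neighbors exchange their lists. Each edge leaving a cluster is then reported, by its endpoint in the cluster, to the cluster's host and the parent's host. Both hosts use the reporter of least rank as their relay. By the bound just proved, this takes $\tilde O(m)$ bits in expectation. $\square$

Consequently, sending $\tilde O(\kappa_\alpha d)$ bits over each tree edge $\alpha$ costs energy $\tilde O(d)$.

### 3.2 The Elimination Algorithm

Store each measurement edge at the leaf of its tail. From now on $\alpha$ denotes an *arc*, that is, a tree edge with a direction, and $\bar\alpha$ is its reverse. The *side* of $\alpha$ is the part of the tree behind it. Let $L_\alpha$ be the network of the edges stored there.

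Let $B_\alpha=B_{\bar\alpha}$ be the set of non-reference heads of the $\kappa_\alpha$ cut edges. A non-reference node outside $B_\alpha$ has its leaf and all its edges on the same side. For a tree node $a$, let $F_a$ be the union of the sets $B_\alpha$ over the arcs at $a$, together with $a$ itself if it is a non-reference leaf.

An arc $\beta\ne\bar\alpha$ *feeds* $\alpha$ if it ends where $\alpha$ begins. We write $\alpha\to a$ if $\alpha$ points toward $a$, at any distance. A *sweep* sends one message on every arc, each after the messages that feed it. When the messages are networks, $N_\alpha$ denotes the sum of the messages feeding $\alpha$ and the edges stored at its origin. Similarly, $N_a$ is the sum of all messages entering $a$ and the edges stored at $a$.

Suppose the message on each arc is $\mathrm{Sc}(N_\alpha,B_\alpha)+D_\alpha$, with $D_\alpha$ supported on $B_\alpha$. Adding a matrix supported on retained variables commutes with eliminating the others. Induction along the tree gives

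$$N_a=\mathrm{Sc}(L_a,F_a),\qquad\text{where } L_a=L+\sum_{\alpha\to a}D_\alpha. \tag{3}$$

In particular, if every $D_\alpha$ vanishes, leaf $u$ solves both tasks by inverting $N_u$. The same is true with matrix weights.

Now let each arc send either $N_\alpha$, as a list of terms, or its Schur complement, whichever is shorter. Postponing an elimination does not affect the result. A message has $O(\min\{m,\kappa_\alpha^2\})=O(\kappa_\alpha\sqrt m)$ entries. Round each Schur complement upward in the semidefinite order, by at most $n^{-C}I$. Since the spectrum of $\mathcal L$ lies within $n^{\pm O(1)}$, equation (3) shows that $O(\log n)$ bits per entry suffice. This proves the $\tilde O(\sqrt m)$ bound of Theorem 1.

### 3.3 Two Ways to Compress a Message

In both lemmas $b=|B|\le n$ and $n^{-O(1)}\le\eta\le1/2$. If $b=0$, we contract everything into $o$ and send nothing. Neither compression changes which elements of $B\cup\{o\}$ are connected to each other, so the inverses used later exist.

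**Lemma 2 (Outlines).** *Let $N$ be a network with at most $m$ edges. By deletions, contractions, and polynomially many doublings and halvings of weights, one can obtain a random network $N'$ with $O(b\eta^{-2}\log^2n)$ edges in which no two elements of $B\cup\{o\}$ are merged. For every vertex $u$, with image $u'$:*

*(i) $(1-\eta)S\preceq S'\preceq(1+\eta)S$;*

*(ii) $\mathbb E\,\Gamma'_{u'u'}\le(1+\eta)\Gamma_{uu}$;*

*(iii) $\omega'_{u'}-\omega_u$ lies in the range of $S$, and $\mathbb E\|\omega'_{u'}-\omega_u\|_{S^+}^2\le\eta^2\Gamma_{uu}$.*

*Proof.* We modify one edge at a time. Let $\Gamma_t,H_t,S_t$ belong to the network at step $t$, with each original vertex represented by its image. For a current edge put

$$p_e=\sqrt{w_e}\,\Gamma_ta_e,\qquad q_e=\sqrt{w_e}\,H_t^Ta_e,\qquad\tau_e=w_ea_e^T\Gamma_ta_e\in[0,1].$$

Then $\sum_ep_ep_e^T=\Gamma_t$ and $\sum_eq_eq_e^T=S_t$. By the Sherman–Morrison formula, multiplying $w_e$ by $1+s$ changes $(\Gamma_t,H_t,S_t)$ by

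$$\gamma\,(-p_ep_e^T,\;-p_eq_e^T,\;q_eq_e^T),\qquad\gamma=\frac{s}{1+s\tau_e}.$$

Deletion is $s=-1$, and contraction is the limit $s\to\infty$.

If $\tau_e\le1/2$, delete $e$ with probability $(1-\tau_e)/2$ and otherwise double its weight. If $\tau_e>1/2$, contract it with probability $\tau_e/2$ and otherwise halve its weight. In both cases $\mathbb E\gamma=0$, $|\gamma|\le2$, and the edge disappears with probability at least $1/4$. A contracted edge has an interior endpoint because $\tau_e>0$. A deletion keeps the interior block invertible because $\tau_e<1$. Loops are discarded.

Choose integers $\Lambda=C\log n$ and $K=Cb\eta^{-2}\Lambda^2$, rounding up. While the number $\mu_t$ of edges exceeds $K$, apply this rule to an edge drawn uniformly from the $\lceil\mu_t/2\rceil$ edges with the least $q_e^TS^+q_e$. Abort if $S_t$ violates (i), or if $\Lambda$ consecutive steps remove no edge. Until the process stops, $\sum_eq_e^TS^+q_e\le2b$. Hence every candidate edge has $q_e^TS^+q_e\le4b/\mu_t$. Also $\sum_t\mu_t^{-2}\le\Lambda/K$.

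The martingale $S^{+/2}(S_t-S)S^{+/2}$ has increments of norm at most $8b/K$. Its conditional second moments are at most

$$\frac2{\mu_t}\cdot4\cdot\frac{4b}{\mu_t}\,S^{+/2}S_tS^{+/2}\preceq\frac{64b}{\mu_t^2}I.$$

The matrix Freedman inequality [22] bounds the probability that its norm ever reaches $\eta$ by

$$2b\exp\left(-\frac{\eta^2/2}{64b\Lambda/K+8b\eta/(3K)}\right)\le\frac\eta4.$$

The other cause of abortion has probability at most $m(3/4)^\Lambda\le\eta/4$.

Let $\sigma$ be the stopping time, which is at most $m\Lambda$. The entry $(\Gamma_t)_{uu}$ is a nonnegative martingale. The harmonic measure of $u$ is a martingale with increments $-\gamma p_e(u)q_e$, which lie in the range of $S$. Their conditional mean square in the $S^+$ norm is at most $32b(\Gamma_t)_{uu}/\mu_t^2$. The total change therefore has mean square at most

$$32b\,\mathbb E\sum_{t<\sigma}\frac{(\Gamma_t)_{uu}}{\mu_t^2}
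=32b\,\mathbb E\Big[(\Gamma_\sigma)_{uu}\sum_{t<\sigma}\mu_t^{-2}\Big]
\le\frac{32b\Lambda}K\Gamma_{uu}\le\frac{\eta^2}2\Gamma_{uu}.$$

Restart whenever the process aborts. This multiplies expectations of nonnegative quantities by at most $(1-\eta/2)^{-1}\le1+\eta$, and the three claims follow. $\square$

**Lemma 3 (Sparsifiers with landmarks).** *Let $S$ be a network on $B\cup\{o\}$, and let $\Psi\subset\mathbb R^B$ be a finite set containing $0$. There is a random network $S+D$ with $O(|\Psi|+b\eta^{-2}\log n)$ edges such that $-\eta S\preceq D\preceq\eta S$, $\mathbb ED=0$, and for every $y$,*

$$\mathbb E(y^TDy)^2\le C\eta^4\,\|y\|_S^2\,\min_{\psi\in\Psi}\|y-\psi\|_S^2. \tag{4}$$

*Proof.* Let $K=C(|\Psi|+b\eta^{-2}\log n)$. We describe one round, applied to a reweighting $S_t\preceq2S$ that has $\mu>K$ edges.

Put $A_e=w_eS^{+/2}a_ea_e^TS^{+/2}$, using the current weights. These matrices have rank one and $\sum_eA_e\preceq2I$. Select the $\ell=\lceil\mu/2\rceil$ edges with the least $\|A_e\|$. Each has $\|A_e\|\le\tau:=4b/\mu$. Define $\mathcal As=\sum_es_eA_e$ for $s\in\mathbb R^\ell$. With the Frobenius norm on matrices, the squared singular values of $\mathcal A$ sum to at most $\ell\tau^2$. Thus at most $\ell/32$ of its singular values exceed $\sqrt{32}\,\tau$.

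Let $\mathcal V$ consist of the vectors $s$ that are orthogonal to the corresponding right singular vectors and satisfy

$$\sum_es_e=0,\qquad\sum_es_ew_e(a_e^T\psi)^2=0\quad\text{for all }\psi\in\Psi.$$

Its codimension is at most $\ell/16$. Draw $\xi\sim\mathcal N(0,16^2I_\ell)$, and let $s(\xi)$ be the nearest point of the polytope $\mathcal V\cap[-1,1]^\ell$. This map is odd, 1-Lipschitz and piecewise affine. Almost everywhere, its Jacobian $J$ is the orthogonal projector onto $\{z\in\mathcal V:z_e=0\text{ whenever }|s_e|=1\}$.

Let $f$ count the coordinates with $|s_e|<1$, so that $\operatorname{tr}J\ge f-\ell/16$. Gaussian integration by parts gives

$$16^2\,\mathbb E\operatorname{tr}J=\mathbb E\langle\xi,s\rangle\le\mathbb E\|\xi\|_1\le16\ell.$$

Hence $\mathbb Ef\le\ell/8$, and $f\le\ell/4$ with probability at least $1/2$.

The Maurey–Pisier inequality [23] states that $\mathbb E\|F(\xi)-\mathbb EF\|\le\frac\pi2\mathbb E\|F'(\xi)\xi'\|$ for a Lipschitz map $F$ into a finite-dimensional normed space, where $\xi'$ is an independent copy of $\xi$. For the operator norm it gives

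$$\mathbb E\|\mathcal As\|\le\tfrac\pi2\mathbb E\|\mathcal AJ\xi'\|\le\tfrac\pi2\mathbb E\|\mathcal A\xi'\|\le C\sqrt{\tau\log 2b}.$$

The middle step is Jensen's inequality. The last uses the Gaussian series bound $\mathbb E\|\mathcal A\xi'\|\le C(\|\sum_eA_e^2\|\log2b)^{1/2}$ [24] and $\sum_eA_e^2\preceq2\tau I$.

Condition on the event that $f\le\ell/4$ and $\|\mathcal As\|$ is at most four times the last bound. This event has probability at least $1/4$ and is invariant under $\xi\mapsto-\xi$, so $s$ still has mean zero. Replace $w_e$ by $(1+s_e)w_e$ on the selected edges. Since $\sum_es_e=0$ and $f\le\ell/4$, at least $\ell/4$ coordinates equal $-1$. At least one eighth of the edges therefore disappear.

Repeat until at most $K$ edges remain. The bounds on the spectral errors grow geometrically and sum to at most $C\sqrt{b\log n/K}\le\eta$. This also justifies $S_t\preceq2S$ in every round.

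For (4), let $\psi$ be the landmark nearest to $y$. As $0\in\Psi$, we have $\|\psi\|_S\le2\|y\|_S$. The matrix $Z=S^{1/2}(yy^T-\psi\psi^T)S^{1/2}$ thus has $\|Z\|_F\le3\|y\|_S\|y-\psi\|_S$. By the landmark constraint, a round changes $y^TS_ty$ by $\langle\mathcal As,Z\rangle$. This is an odd function of $\xi$ with Lipschitz constant at most $\sqrt{32}\,\tau\|Z\|_F$. The Gaussian Poincaré inequality bounds its second moment by $C\tau^2\|Z\|_F^2$, and the conditioning costs a factor of at most four. The changes are martingale differences, and the values of $\tau^2$ sum to at most $C(b/K)^2\le C\eta^4$. $\square$

### 3.4 The Landmark Algorithm

Set $\eta=c\,\varepsilon^{1/3}/h$ and $d=\lceil\eta^{-2}\rceil$. Let $r$ be the root of $\mathcal T$. The algorithm for the node task has five steps.

1. **Outlines.** Perform a sweep in which the message $M_\alpha$ is obtained by applying Lemma 2 to $N_\alpha$ with terminals $B_\alpha$. Both ends of $\alpha$ now know $M_\alpha+M_{\bar\alpha}$, a small model of the entire graph. They form the landmark set
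$$\Psi_\alpha=\big\{\big((M_\alpha+M_{\bar\alpha})^{-1}1_v\big)\big|_{B_\alpha}:\ v\text{ a vertex of this model}\big\}.$$
The vertex $v=o$ contributes the landmark $0$.

2. **Sparsifiers.** Perform a new sweep with messages $S_\alpha+D_\alpha$, obtained by applying Lemma 3 to $S_\alpha=\mathrm{Sc}(N_\alpha,B_\alpha)$ and $\Psi_\alpha$. In the remaining steps $N_\alpha$ and $N_a$ refer to this sweep, and $\Gamma_\alpha,H_\alpha$ belong to $N_\alpha$ with terminals $B_\alpha$.

3. **Sampling.** The root draws $x|_{F_r}\sim\mathcal N(0,N_r^{-1})$. Every other tree node $a$, with upward arc $\alpha$, receives $x|_{B_\alpha}$ from its parent and draws $x|_{F_a}\sim\mathcal N(H_\alpha x|_{B_\alpha},\Gamma_\alpha)$. This is done for $d$ independent samples.

4. **Error measurement.** For each sample, perform a sweep with the messages
$$z_\alpha=D_\alpha x+H_\alpha^T\sum_{\beta\text{ feeds }\alpha}z_\beta.$$
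Leaf $u$, with incoming arc $\beta$, computes $\delta=1_u^TN_u^{-1}z_\beta$.

5. **Output.** From the resulting values $\delta_1,\dots,\delta_d$, node $u$ outputs
$$\hat R_u=(N_u^{-1})_{uu}-\frac1d\sum_{i=1}^d\delta_i^2.$$

For the edge task, set $\eta=c\,\varepsilon^{1/2}/h$ and run only step 2, with $\Psi_\alpha=\{0\}$. The tail $u$ of $e$ outputs $a_e^TN_u^{-1}a_e$. In both tasks every compression uses fresh randomness.

### 3.5 Correctness

Fix the tree and a non-reference node $u$. Let $g=L^{-1}1_u$, so that the desired variance is $R=g(u)=g^TLg$. We work in exact arithmetic until section 3.6. The first step is to show that on every arc, however far from $u$, some landmark is close to $g$ in mean square.

**Lemma 4.** *For every arc $\alpha$,*

$$\mathbb E\min_{\psi\in\Psi_\alpha}\big\|g|_{B_\alpha}-\psi\big\|^2_{\mathrm{Sc}(L,B_\alpha)}\le Ch^2\eta^2R.$$

*Proof.* All networks in this proof come from step 1. Consider $\alpha$, $\bar\alpha$ and the arcs pointing toward them. Give $\alpha$ and $\bar\alpha$ depth $0$, and give depth $j+1$ to an arc that feeds one of depth $j$. Start from $G_h=L$. Obtain $G_j$ from $G_{j+1}$ by replacing $N_\beta$ with $M_\beta$ for every arc $\beta$ of depth $j$. Then $G_0=M_\alpha+M_{\bar\alpha}$. Let $u_j$ be the image of $u$ in $G_j$, and put $g_j=G_j^{-1}1_{u_j}$ and $R_j=g_j(u_j)$.

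Condition on all compressions at depths greater than $j$. The networks $N_\beta$ of depth $j$ are edge-disjoint in $G_{j+1}$, and their interior vertices meet no other edges. Let $U$ be the set of vertices, other than $o$, that are interior to none of them. It contains $B_\alpha$ and each $B_\beta$. Put $T=\mathrm{Sc}(G_{j+1},U)$ and $T'=\mathrm{Sc}(G_j,U)$. By Lemma 2(i),

$$(1-\eta)T\preceq T'\preceq(1+\eta)T. \tag{5}$$

Take $U$ as the terminal set. Let $\omega$ be the harmonic measure of $u_{j+1}$ in $G_{j+1}$, and $\gamma$ its diagonal entry of $\Gamma$. Define $\omega',\gamma'$ likewise for $u_j$ in $G_j$. By (2),

$$g_{j+1}|_U=T^{-1}\omega,\qquad R_{j+1}=\gamma+\|\omega\|_{T^{-1}}^2,$$

and the primed quantities give $g_j|_U$ and $R_j$ in the same way.

If $u_{j+1}\in U\cup\{o\}$, then $\omega'=\omega$ and $\gamma'=\gamma=0$. Otherwise $u_{j+1}$ is interior to one $N_\beta$, whose Schur complement $S$ satisfies $S\preceq T$. On the range of $S$ this implies $\|\cdot\|_{T^{-1}}\le\|\cdot\|_{S^+}$. In both cases Lemma 2 gives

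$$\mathbb E\gamma'\le(1+\eta)\gamma,\qquad\mathbb E\|\omega'-\omega\|_{T^{-1}}^2\le\eta^2R_{j+1}.$$

Together with (5), this yields $\mathbb ER_j\le(1+C\eta)R_{j+1}$. Since $h\eta$ is small, the unconditional expectations satisfy $\mathbb ER_j\le2R$ for every $j$. Also by (5),

$$\|T'^{-1}\omega'-T^{-1}\omega\|_T\le2\|\omega'-\omega\|_{T^{-1}}+2\eta\|\omega\|_{T^{-1}},$$

so the left side has mean square at most $C\eta^2R$.

By (2), $\|y|_{B_\alpha}\|_{\mathrm{Sc}(T,B_\alpha)}\le\|y\|_T$ for all $y$. Iterating (5) shows that $\mathrm{Sc}(L,B_\alpha)\preceq2\,\mathrm{Sc}(T,B_\alpha)$. Hence

$$\mathbb E\big\|g_j|_{B_\alpha}-g_{j+1}|_{B_\alpha}\big\|_{\mathrm{Sc}(L,B_\alpha)}^2\le C\eta^2R.$$

Add the $h$ differences using Minkowski's inequality, and note that $g_0|_{B_\alpha}\in\Psi_\alpha$. $\square$

**Proposition 1 (Correctness of the Landmark Algorithm).** *The root mean square relative error of each output is at most $C(h\eta)^3$ in the node task, and at most $C(h\eta)^2$ in the edge task.*

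*Proof.* Put $\theta=2h\eta$. We bound the spectral error first, and then treat the first-order and second-order terms.

*Spectral error.* Let $\hat L_\alpha$ be $L_\alpha$ plus the errors $D_\beta$ of all arcs that feed $\alpha$ directly or indirectly. As in (3), $S_\alpha=\mathrm{Sc}(\hat L_\alpha,B_\alpha)\preceq\hat L_\alpha$, so $\pm D_\alpha\preceq\eta\hat L_\alpha$. By induction, $\hat L_\alpha$ and $\hat L_\alpha+D_\alpha$ both lie between $(1-\eta)^hL_\alpha$ and $(1+\eta)^hL_\alpha$. Therefore, with probability one,

$$-\theta L\preceq L_a-L\preceq\theta L,\qquad S_\alpha\preceq2L_\alpha,\qquad S_\alpha\preceq2\,\mathrm{Sc}(L,B_\alpha). \tag{6}$$

Let $\Delta_a=L^{-1/2}(L_a-L)L^{-1/2}$ and $y=L^{-1/2}1_u$. Then $\|\Delta_a\|\le\theta$ and $\|y\|^2=R$. By (3),

$$(N_u^{-1})_{uu}=y^T(I+\Delta_u)^{-1}y=R-y^T\Delta_uy+y^T\Delta_u^2y+O(\theta^3R). \tag{7}$$

*First-order term.* We have $y^T\Delta_uy=\sum_{\alpha\to u}g^TD_\alpha g$. The vector $g$ is not random. Given step 1, the summands, taken in the order of the sweep, are therefore martingale differences. By (4), (6) and Lemma 4,

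$$\mathbb E(y^T\Delta_uy)^2\le C\eta^4\sum_{\alpha\to u}(g^TL_\alpha g)\,h^2\eta^2R\le Ch^3\eta^6R^2. \tag{8}$$

The last step uses $\sum_{\alpha\to u}L_\alpha\preceq hL$, which holds because an edge is stored behind at most $h$ of these arcs.

*Second-order term.* Summing over the upward arcs gives

$$x^TL_rx=x^TN_rx+\sum_{\alpha\to r}x^T(N_\alpha-S_\alpha)x
=x^TN_rx+\sum_{\alpha\to r}\big\|x-H_\alpha x|_{B_\alpha}\big\|_{N_\alpha}^2.$$

Step 3 samples the corresponding Gaussian factors one after another, so $x\sim\mathcal N(0,L_r^{-1})$. Step 4 is forward elimination for the system with matrix $L_u$ and right-hand side $\sum_{\alpha\to u}D_\alpha x$. Thus $\delta=1_u^TL_u^{-1}(L_u-L)x$. Given steps 1 and 2, the $\delta_i$ are independent centered Gaussian variables with variance

$$v=y^T(I+\Delta_u)^{-1}\Delta_u(I+\Delta_r)^{-1}\Delta_u(I+\Delta_u)^{-1}y
=y^T\Delta_u^2y+O(\theta^3R).$$

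Since $v=O(\theta^2R)$, the average of the $\delta_i^2$ has standard deviation $v\sqrt{2/d}=O(\theta^3R)$. Subtracting this average from (7) and using (8) proves the first claim.

*Edge task.* Replace $1_u$ by $a_e$ in the definitions of $g$ and $y$, and let $R=g^TLg$. The expansion (7) now describes $a_e^TN_u^{-1}a_e$, and its terms of order two and higher are $O(\theta^2R)$. With $\Psi_\alpha=\{0\}$, inequality (4) bounds the mean square of the first-order term by $C\eta^4\sum_{\alpha\to u}(g^TL_\alpha g)^2\le Ch\eta^4R^2$. $\square$

When the constant $c$ in $\eta$ is small, Markov's inequality gives relative error at most $\varepsilon/2$ with probability at least $3/4$.

### 3.6 Performance

By Lemma 2, an outline has $\tilde O(\kappa_\alpha\eta^{-2})$ edges and vertices. The same bound then holds for $|\Psi_\alpha|$, and by Lemma 3 for the size of a sparsifier. Steps 3 and 4 send $O(\kappa_\alpha d)$ numbers on each arc. It remains to check that $O(\log n)$ bits per number suffice.

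In step 1, every weight is an input weight times $2^j$ with $|j|\le n^{O(1)}$, so it can be sent exactly.

In step 2, round each transmitted weight up to a multiple of $n^{-C}$. This adds to the message a network $\rho_\alpha$ of norm $n^{-C+O(1)}$. The induction before (6) goes through with these networks added to $L_\alpha$, and it shows that all weights remain polynomially bounded. Use $D_\alpha+\rho_\alpha$ in (3) and in step 4. Since $L\succeq n^{-O(1)}I$, the additional relative error in Proposition 1 is negligible for large $C$.

In steps 3 and 4, round to the same precision. Each $H_\alpha$ is nonnegative with row sums at most one. Rounding errors therefore accumulate only additively, in the maximum norm in step 3 and in the $\ell_1$ norm in step 4. Each is multiplied at most once by a matrix $D_\alpha+\rho_\alpha$ and once by $N_u^{-1}$, and these have polynomial norms. The effect on the output is again negligible, and the numbers sent have expected length $O(\log n)$.

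Lemma 1 now gives energy $\tilde O(\eta^{-2})$. This is $\tilde O(\varepsilon^{-2/3})$ for the node task and $\tilde O(\varepsilon^{-1})$ for the edge task, which completes the proof of Theorem 1. $\square$

*Remark 1 (Sharing the load).* In a single run, a host may spend much more than the average. If the topology is known in advance, the bounds can be made to hold in expectation on every individual link, by Räcke's argument [25]. For any probability vector $\pi$ on the links, apply the tree embedding of [14] to the lengths $\pi_e+1/m$. It gives a tree of depth $O(\log n)$ for which, when route $\alpha$ carries load $\kappa_\alpha$, the $\pi$-average link load is $O(\log n)$. The minimax theorem then gives a distribution on such trees with expected load $O(\log n)$ on each link.

## 4 Lower Bounds

Number the rows and columns of the grid $0,\dots,3p-1$ and the layers $1,2$. The reference is in row $0$, column $0$, layer $1$. Call an edge between the layers a *rung*, and call $P_e^{-1}$ the weight of $e$. Two players will simulate the network. Alice controls the first $p$ columns and Bob the last $p$.

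### 4.1 Realizing Matrices on the Grid

**Lemma 5.** *Let $b<p$. Suppose Alice and Bob hold positive semidefinite $b\times b$ matrices $S_A,S_B$ with $\frac12I\preceq S_A+S_B\preceq\frac32I$. If $k=1$, suppose that both are networks; if $k=2$, no further condition is needed. Each player can choose admissible covariances within his or her own columns, with all other covariances independent of $S_A,S_B$, so that the following hold to within $1/n$.*

*(i) For $1\le i\le b$, the first coordinate of the node in row $i$, column $0$, layer $1$ has error variance $1_i^T(S_A+S_B)^{-1}1_i$.*

*(ii) If $k=1$, then for each $i\ne j$, the difference across a designated rung in Bob's columns has error variance $(1_i-1_j)^T(S_A+S_B)^{-1}(1_i-1_j)$.*

*Proof.* We first allow the weights $0$ and $\infty$. Unspecified weights are $0$. We describe Alice's part. Bob does the same with column $2p+j$ in place of column $j$.

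For $k=1$ and each $0\le j\le b$, give infinite weight to row $j$ of layer 1, to column $j$ of layer 2, and to the rung where they cross. These edges form one wire, which represents terminal $j$. Wire $0$ is the reference. For $j<i\le b$, give the rung in row $i$, column $j$ the weight of edge $ij$ in $S_A$. The network on the wires is then $S_A+S_B$, and each pair of wires is joined by one of Bob's rungs.

For $k=2$, give weight $\infty\cdot I$ to all of layer 2 and to the rungs in rows $0$ and $b+1$. This ties those two rows to the reference. In rows $1,\dots,b$ of layer 1, give the horizontal edges weight $\mathrm{diag}(\infty,0)$. The first coordinate then has a common value $t_i$ along row $i$, while the second coordinates remain free.

Write $S_A=\sum_{j=1}^bf_jf_j^T$. In column $j$ of layer 1, for $1\le i\le b+1$, give the edge between rows $i-1$ and $i$ the weight

$$(b+1)\begin{pmatrix}\phi_i\\1\end{pmatrix}\begin{pmatrix}\phi_i&1\end{pmatrix},\qquad\phi_i=\sum_{l=i}^bf_j(l).$$

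If $s_i$ are the second coordinates in this column, it contributes

$$(b+1)\sum_{i=1}^{b+1}\big(\phi_i(t_i-t_{i-1})+s_i-s_{i-1}\big)^2$$

to the quadratic form. Both coordinates vanish in rows $0$ and $b+1$. The minimum over $s$ is therefore $\big(\sum_i\phi_i(t_i-t_{i-1})\big)^2=(f_j^Tt)^2$. So the form induced on $t$ is again $S_A+S_B$.

Now replace $\infty$ by $W$ and add $I/W$ to every weight. For the relevant source vector $y$, the Dirichlet and Thomson principles give

$$y^T\mathcal L^{-1}y=\max_x\,(2y^Tx-x^T\mathcal Lx)=\min_\iota\sum_e\iota_e^TP_e\iota_e,$$

where $\iota$ ranges over flows with net outflow $y$ at the non-reference nodes. The potential of the ideal network, set to zero on unused coordinates, has polynomially bounded entries. So do its currents, which can be completed to a flow along the edges of infinite weight. Substituting the potential in the maximum and the flow in the minimum shows that the variance is within $n^{O(1)}/W$ of its ideal value. Take $W$ to be a large power of $n$, and round the entries of the weights to multiples of $W^{-3}$. $\square$

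### 4.2 Proof of Theorem 2

We use the following known bound.

**Fact.** *There are constants $\delta>0$ and $d_0$ with this property. Let each of two players hold $q$ strings of $d\ge d_0$ bits. A public-coin protocol that, on every input and with probability at least $1-\delta$, estimates all $q$ Hamming distances between corresponding strings to within $\sqrt d/2$ must exchange $\Omega(qd)$ bits.*

This is the $\Omega(d)$ information bound for Gap Hamming Distance [26], combined with the direct sum property of information cost [27]. By truncation, it also holds for the expected number of bits, with a smaller $\delta$.

Suppose that an algorithm has energy at most $\mathcal E$ on all inputs. We may assume $\varepsilon\ge1/n$, since all three bounds have reached order $\sqrt m$ at that accuracy.

*Simulation.* There are at least $p$ edge-disjoint cuts, between consecutive columns, that separate Alice's columns from Bob's. The players choose one at random, and each simulates one side. The expected number of bits crossing the cut is at most $\mathcal Em/p=O(\mathcal Ep)$.

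Silent rounds are skipped as in [28]. Each player announces the next round in which his or her side would transmit across the cut if it heard nothing, and both advance to the earlier of the two. This adds $O(\log n)$ bits per message. After $O(\log n)$ runs, taking medians, the players know the quantities in Lemma 5 to within $O(\varepsilon)$, with failure probability $n^{-C}$. The expected communication is $\tilde O(\mathcal Ep)$.

*The inputs.* For an integer $d\le p/8$, let $q=d\lfloor(p-1)/(2d)\rfloor=\Omega(p)$. Alice arranges $q$ strings of $d$ bits as the rows $X_i$ of a block-diagonal $q\times q$ matrix $X$ with $d\times d$ blocks. Bob forms $Y$ in the same way. Put $\hat X=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, and define $\hat Y$ similarly. For $\nu\ge\max\{\|X\|,\|Y\|\}$ and $0\le z\le1/2$, let

$$S_A=\tfrac12(I-z\hat X/\nu),\qquad S_B=\tfrac12(I-z\hat Y/\nu),\qquad Z=\frac{\hat X+\hat Y}{2\nu}.$$

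Then $S_A+S_B=I-zZ$ and $\|Z\|\le1$. Whenever Lemma 5 applies, with $b=2q$, the simulation evaluates

$$F_y(z)=y^T(I-zZ)^{-1}y=\sum_{l\ge0}z^l\,y^TZ^ly$$

to within $O(\varepsilon)$. It does so for all $y=1_i$ in the node task, and for all $y=1_i-1_j$ in the edge task.

*Extracting coefficients.* Let $K=\lceil\log_2n\rceil$. Truncating $F_y$ at degree $K$ changes it by $O(1/n)$. Evaluate $F_y$ at $2K^2+1$ equally spaced points of $[0,1/2]$, and choose a polynomial of degree at most $K$ that minimizes the largest deviation from these values. Its difference $Q$ from the truncated series is $O(\varepsilon)$ at the sample points.

Markov's inequality for polynomials gives $\|Q'\|_\infty\le4K^2\|Q\|_\infty$ on this interval. Every point is within $1/(8K^2)$ of a sample point, so $\|Q\|_\infty\le O(\varepsilon)+\frac12\|Q\|_\infty$. Applying the same inequality twice bounds $Q'(0)$ and $Q''(0)$ by $O(K^4\varepsilon)$. The players thus obtain $y^TZy$ and $y^TZ^2y$ to within $O(K^4\varepsilon)$, still with $\tilde O(\mathcal Ep)$ bits.

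*Part (a).* Take $\nu=d$. Then $S_A$ and $S_B$ are diagonally dominant with nonpositive off-diagonal entries, so they are networks. For $i\le q$,

$$4\nu^2(Z^2)_{ii}=\|X_i+Y_i\|^2=2\|X_i\|^2+2\|Y_i\|^2-\|X_i-Y_i\|^2. \tag{9}$$

The last term is the Hamming distance. Bob sends the numbers $\|Y_i\|^2$, using $O(q\log d)$ bits. Alice then knows every distance to within $O(\nu^2K^4\varepsilon)$. This is at most $\sqrt d/2$ if $d\le c(K^4\varepsilon)^{-2/3}$, and the Fact applies.

*Part (b).* Take $\nu=d$ and $Y=0$. For $y=1_i-1_{q+j}$ we have $y^TZy=-X_{ij}/d$. If $d\le c(K^4\varepsilon)^{-1}$, Bob recovers all $qd$ bits of Alice's input with high probability. This requires $\Omega(qd)$ bits of communication.

*Part (c).* Multiply $X_{ij}$ and $Y_{ij}$ by the same public random sign, independently for each $(i,j)$. The row norms in (9) do not change. By the tail bound for matrix Rademacher series [24], both matrices now have norm at most $\nu=C\sqrt{d\log n}$ with probability at least $1-1/n$. The players abort if this fails. The matrices $S_A,S_B$ need not be networks, but they are positive semidefinite, so Lemma 5 applies with $k=2$. The argument of part (a) now works for $d\le c(K^5\varepsilon)^{-2}$.

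In each part, choose the largest permitted $d\le p/8$. Since $\varepsilon\le(\log n)^{-6}$, this $d$ tends to infinity with $n$, and $q\log d=o(qd)$. The $\tilde O(\mathcal Ep)$ bits of the simulation must therefore amount to $\Omega(qd)=\Omega(pd)$. Hence $\mathcal E=\tilde\Omega(d)$. As $p=\Theta(\sqrt m)$, the three bounds follow. $\square$

## 5 Conclusions

Under the covariance hypothesis of [1], a network can compute all its node error covariances with average energy $\tilde O(\varepsilon^{-2/3})$, and the covariances of all neighbor differences with $\tilde O(\varepsilon^{-1})$. For worst-case scalar variances of polynomial range, both exponents are optimal until the cost reaches about $\sqrt m$, where direct elimination takes over. General covariances are provably more expensive.

Three questions remain. The first is whether the same bounds can hold for the most heavily loaded link in a single run. The second is the exact cost for general covariances when $\varepsilon>m^{-1/4}$, where our bounds do not meet. The third is whether less energy suffices when the eigenvalues of all the covariances lie within a constant factor of each other, a case that our lower bounds do not cover.

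## Bibliography

[1] Barooah, P., da Silva, N.M., Hespanha, J.P.: Distributed optimal estimation from relative measurements for localization and time synchronization. In: DCOSS, LNCS 4026 (2006) 266–281

[2] Barooah, P., Hespanha, J.P.: Estimation from relative measurements: Electrical analogy and large graphs. IEEE Trans. Signal Processing **56** (2008)

[3] Weiss, Y., Freeman, W.T.: Correctness of belief propagation in Gaussian graphical models of arbitrary topology. Neural Computation **13** (2001)

[4] Spielman, D.A., Srivastava, N.: Graph sparsification by effective resistances. SIAM J. Comput. **40** (2011)

[5] Forster, S., Goranci, G., Liu, Y.P., Peng, R., Sun, X., Ye, M.: Minor sparsifiers and the distributed Laplacian paradigm. In: FOCS (2021)

[6] Anagnostides, I., Lenzen, C., Haeupler, B., Zuzic, G., Gouleakis, T.: Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. arXiv:2109.05151

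[7] Durfee, D., Kyng, R., Peebles, J., Rao, A.B., Sachdeva, S.: Sampling random spanning trees faster than matrix multiplication. In: STOC (2017)

[8] Tian, Y., How, J.P.: Spectral sparsification for communication-efficient collaborative rotation and translation estimation. arXiv:2210.05020

[9] Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D.P., Zhang, Q.: On sketching quadratic forms. In: ITCS (2016)

[10] Jambulapati, A., Sidford, A.: Efficient $\tilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. In: SODA (2018)

[11] Chu, T., Gao, Y., Peng, R., Sachdeva, S., Sawlani, S., Wang, J.: Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In: FOCS (2018)

[12] Dwaraknath, R.V., Karmarkar, I., Sidford, A.: Towards optimal effective resistance estimation. arXiv:2306.14820

[13] Cui, G., Wei, Z., Yang, M.: Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076

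[14] Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. **69** (2004)

[15] Cohen, E.: Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci. **55** (1997)

[16] Khan, M., Kuhn, F., Malkhi, D., Pandurangan, G., Talwar, K.: Efficient distributed approximation algorithms via probabilistic tree embeddings. Distributed Computing **25** (2012)

[17] Li, H., Schild, A.: Spectral subspace sparsification. In: FOCS (2018)

[18] Rothvoss, T.: Constructive discrepancy minimization for convex sets. In: FOCS (2014)

[19] Reis, V., Rothvoss, T.: Linear size sparsifier and the geometry of the operator norm ball. In: SODA (2020)

[20] Lau, L.C., Wang, R., Zhou, H.: Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146

[21] Kyng, R., Zhang, P.: Hardness results for structured linear systems. In: FOCS (2017)

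[22] Tropp, J.A.: Freedman's inequality for matrix martingales. Electron. Commun. Probab. **16** (2011)

[23] Pisier, G.: Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis, Lecture Notes in Mathematics 1206 (1986)

[24] Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12** (2012)

[25] Räcke, H.: Optimal hierarchical decompositions for congestion minimization in networks. In: STOC (2008)

[26] Braverman, M., Garg, A., Pankratov, D., Weinstein, O.: Information lower bounds via self-reducibility. Theory Comput. Syst. **59** (2016)

[27] Barak, B., Braverman, M., Chen, X., Rao, A.: How to compress interactive communication. SIAM J. Comput. **42** (2013)

[28] Pandurangan, G., Peleg, D., Scquizzato, M.: Message lower bounds via efficient network synchronization. Theor. Comput. Sci. **810** (2020)
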